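\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\SPD}{\mathbb S_{++}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\reff}{r_{\mathrm{eff}}}
\newtheorem{proposition}{Proposition}
\newtcolorbox{takeaway}{colback=black!2,colframe=black!18,boxrule=0.35pt,arc=0pt,
  left=5pt,right=5pt,top=2pt,bottom=2pt}

\title{Why Shampoo's Factors Are Weighted Means:\\
A Short Proof of the Trace-Power Unification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several Shampoo variants and PSGD-Kron fit a Kronecker product to the gradient second moment.
\citet{liu2026how} proved that their objectives lie in one trace-power Bregman family and obey one pair of stationarity equations.
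Their proof solves three separate optimization problems, one for a generic exponent and one for each of two limiting exponents.
We give a single short argument for all real exponents.
Once one factor is diagonalized, homogeneity turns the fit of the other into a Bregman centroid problem, whose solution is a weighted mean.
The reduction takes one line and involves no differentiation of the Kronecker objective.
It also yields an exact formula for the excess loss of any other factor.
Homogeneity and the same weights then give brief proofs of the accompanying spectral and finite-sample results.
\end{abstract}

\section{Introduction}

Shampoo~\citep{gupta2018} preconditions a matrix gradient with two small factors.
\citet{lin2026} obtained rules for these factors by minimizing the Frobenius (F), von Neumann (VN), or Kullback--Leibler (KL) divergence from the gradient second moment.
\citet{liu2026how} placed the three divergences in a family indexed by an exponent $q$.
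They identified its square-root (SQ) member with the objective of PSGD-Kron~\citep{li2019}, and derived stationarity equations for the whole family.
This unification, their Proposition~1, is the result on which the rest of their analysis is built.

The equations look the same for every $q$, but their derivation does not.
It treats $q\notin\{0,1\}$, $q=1$, and $q=0$ in turn, each with its own expansion of the objective, change of variables, and gradient.
Only at the end are the three answers seen to agree.
We therefore ask:
\begin{center}
\emph{What single property of these divergences produces the common formula?}
\end{center}
The answer is homogeneity. We develop it through two narrower questions:
\begin{itemize}
\item[(Q1)] \emph{Can the optimal factor be found without expanding the objective?}
\item[(Q2)] \emph{Does the same description account for its sampling error?}
\end{itemize}
Our contributions are as follows.
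\begin{itemize}
\item[(C1)] \textbf{One proof for every exponent.}
We prove the unification in full by reducing it to a weighted mean (Proposition~\ref{prop:main} and Table~\ref{tab:compare}).
The scaling laws in Proposition~2 of \citet{liu2026how} follow from the same homogeneity (Proposition~\ref{prop:spectral}).
\item[(C2)] \textbf{Sampling error from the weights.}
Their Proposition~4 becomes the variance formula for a weighted mean of independent terms, together with an algebraic comparison of two weight vectors (Proposition~\ref{prop:sample}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{What each derivation of the factor equations requires.}
\label{tab:compare}
\small
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Step} & \textbf{\citet{liu2026how}} & \textbf{This paper}\\
\midrule
Problems solved & Three: $q\notin\{0,1\}$, $q=1$, $q=0$ & One\\
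Facts about $L\otimes R$ & Formulas for powers, logarithm, inverse, and determinant & It is block diagonal when $R$ is diagonal\\
Substitutions & $L^{q-1}$, $\log L$, $L^{-1}$ & None\\
Derivatives & One for each expanded objective & One, of the definition of a divergence\\
Unique minimizer & A convexity argument in each case & A divergence vanishes only at equality\\
\bottomrule
\end{tabularx}
\end{table}

\section{Background}
\label{sec:background}

\paragraph{Notation.}
We write $\SPD^d$ for the symmetric positive-definite $d\times d$ matrices and $\langle X,Y\rangle=\Tr(X^\top Y)$.
The gradient $G$ is a random $m\times n$ matrix, and $g$ lists its entries row by row.
As in \citet{liu2026how}, we assume $C=\E[gg^\top]\in\SPD^{mn}$ and approximate $C$ by $S=L\otimes R$, where $L\in\SPD^m$ and $R\in\SPD^n$.

\paragraph{Bregman matrix divergences.}
A differentiable, strictly convex function $f$ on $(0,\infty)$ acts on matrices through their eigenvalues and generates the divergence
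\begin{equation}
\B_f(X,Y)=\Tr f(X)-\Tr f(Y)-\langle f'(Y),X-Y\rangle .
\label{eq:def}
\end{equation}
The generators $x^2/2$, $x\log x-x$, and $-\log x$ define the F, VN, and KL objectives.
Adding an affine function to $f$ does not change \eqref{eq:def}, so generators with the same second derivative give the same divergence.

\paragraph{PSGD.}
The whitening objective of PSGD is $\Tr(PC)+\Tr(P^{-1})$ for $P\in\SPD^{mn}$.
In PSGD-Kron, $P$ ranges over Kronecker products.

\paragraph{Standard facts.}
We use two textbook facts.
First, $\B_f(X,Y)\ge0$, with equality only for $X=Y$~\citep{dhillon2008}.
Second, the matrix logarithm and the nonzero matrix powers are smooth on $\SPD^d$ and have smooth inverses.

\section{Kronecker Factors as Weighted Means}

We begin with Q1.
For real $q$, let $\B_q$ be the divergence generated by
\[
f_q(x)=\frac{x^q-qx+q-1}{q(q-1)}\quad(q\ne0,1),\qquad
f_1(x)=x\log x-x+1,\qquad f_0(x)=x-1-\log x .
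\]
The property that drives the proofs is
\begin{equation}
\B_q(rX,rY)=r^q\,\B_q(X,Y),\qquad r>0,
\label{eq:hom}
\end{equation}
which we verify in Appendix~\ref{app:main}.

\subsection{The Trace-Power Family and Its Factor Equations}

\begin{proposition}[Trace-Power Unification]
\label{prop:main}
\leavevmode
\begin{enumerate}
\item[(a)] The divergence $\B_q(X,Y)$ is continuous in $q$ and equals the F, VN, and KL divergence at $q=2$, $1$, and $0$. For $P=S^{-1/2}$,
\begin{equation}
\tfrac12\B_{1/2}(C,S)=\Tr(PC)+\Tr(P^{-1})-2\Tr(C^{1/2}),
\label{eq:psgd}
\end{equation}
so $q=1/2$ gives the PSGD-Kron objective up to a positive factor and a constant.
\item[(b)] For every real $q$, define
\[
L_q(R)=\frac{\E[GR^{q-1}G^\top]}{\Tr(R^q)},\qquad
R_q(L)=\frac{\E[G^\top L^{q-1}G]}{\Tr(L^q)} .
\]
Then $(L,R)$ is a stationary point of $\B_q(C,L\otimes R)$ if and only if $L=L_q(R)$ and $R=R_q(L)$.
Moreover, for all $L$ and $R$,
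\begin{equation}
\B_q(C,L\otimes R)=\B_q\bigl(C,L_q(R)\otimes R\bigr)+\Tr(R^q)\,\B_q\bigl(L_q(R),L\bigr),
\label{eq:gap}
\end{equation}
so $L_q(R)$ is the unique minimizer for fixed $R$. The same holds with the two sides exchanged.
\end{enumerate}
\end{proposition}

This is Proposition~1 of \citet{liu2026how}, with the identity \eqref{eq:gap} added.
The proof is in Appendix~\ref{app:main}.

\paragraph{Interpretation.}
Let $R$ have eigenvalues $\rho_j$ and orthonormal eigenvectors $v_j$, and put
\begin{equation}
C_j=\frac{\E[(Gv_j)(Gv_j)^\top]}{\rho_j},\qquad
w_j=\frac{\rho_j^q}{\Tr(R^q)},\qquad\text{so that}\qquad
L_q(R)=\sum_{j=1}^n w_jC_j .
\label{eq:mean}
\end{equation}
The model $L\otimes R$ assigns the second moment $\rho_jL$ to the rotated column $Gv_j$.
That column is therefore matched exactly when $L=C_j$.
By \eqref{eq:hom}, a mismatch in column $j$ is charged in proportion to $\rho_j^q$, and the best compromise is the mean with those weights.

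\subsection{Spectral Consequences of Homogeneity}

The next statement is Proposition~2 of \citet{liu2026how}.
We write $d_f$ for \eqref{eq:def} in dimension one, and abbreviate the subscript $f_q$ to $q$.

\begin{proposition}[Spectral Decomposition and Scaling]
\label{prop:spectral}
Let $A=U\Lambda U^\top$ and $B=V\Omega V^\top$ be eigendecompositions in $\SPD^d$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $\omega_1\ge\dots\ge\omega_d$.
Put $P_{ij}=(U^\top V)_{ij}^2$ and $\Delta_f(\Lambda,\Omega;P)=\sum_{i,j}\lambda_if'(\omega_j)(\delta_{ij}-P_{ij})$.
For every generator $f$,
\[
\B_f(A,B)=\sum_i d_f(\lambda_i,\omega_i)+\Delta_f(\Lambda,\Omega;P),\qquad \Delta_f(\Lambda,\Omega;P)\ge0 .
\]
For real $q$ and $\lambda,r>0$, we have $d_q(\lambda,r\lambda)=\lambda^qd_q(1,r)$ and $\Delta_q(r\Lambda,r\Omega;P)=r^q\Delta_q(\Lambda,\Omega;P)$.
\end{proposition}

The proof is in Appendix~\ref{app:spectral}.
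Since $\Delta_f$ is a difference of two divergences, its scaling needs no check for individual exponents.

\begin{takeaway}
\textbf{Takeaway.} For fixed $R$, all members of the family average the same matrices $C_j$. The exponent only selects the weights.
\end{takeaway}

\section{Finite-Sample Error of a Weighted Mean}

For Q2, we adopt the model of \citet{liu2026how}.
The samples are $G_b=L_\star^{1/2}Z_bR_\star^{1/2}$ for $b=1,\dots,N$, where $L_\star\in\SPD^m$, $R_\star\in\SPD^n$, and all entries of all $Z_b$ are independent standard normals.
Let $\widehat L_q$ and $\widehat R_q$ be $L_q(R_\star)$ and $R_q(L_\star)$ with sample averages in place of expectations.
Their relative errors are
\[
\Err_q^L=\frac1m\E\bigl\|L_\star^{-1/2}\widehat L_qL_\star^{-1/2}-I\bigr\|_F^2,\qquad
\Err_q^R=\frac1n\E\bigl\|R_\star^{-1/2}\widehat R_qR_\star^{-1/2}-I\bigr\|_F^2 .
\]

\begin{proposition}[Sampling Error of the Factors]
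\label{prop:sample}
With $\reff(A)=\Tr(A)^2/\Tr(A^2)$,
\[
\Err_q^L=\frac{m+1}{N\,\reff(R_\star^q)},\qquad \Err_q^R=\frac{n+1}{N\,\reff(L_\star^q)} .
\]
For positive-definite $A$, the function $q\mapsto\reff(A^q)$ on $[0,\infty)$ is constant if $A$ is a multiple of $I$, and strictly decreasing otherwise.
Hence the KL, SQ, VN, and F errors satisfy
\[
\Err_0^s\le\Err_{1/2}^s\le\Err_1^s\le\Err_2^s,\qquad s\in\{L,R\}.
\]
All three are equalities if the opposite factor is a multiple of $I$, and all are strict otherwise.
\end{proposition}

This is Proposition~4 of \citet{liu2026how}, with strictness added.
The proof is in Appendix~\ref{app:sample}.

\paragraph{Scope.}
Like the original, this result holds one factor at its population value.
It makes no claim about joint estimation or about training performance.

\begin{takeaway}
\textbf{Takeaway.} In the Gaussian model, each column gives an independent and equally noisy estimate of $L_\star$. KL weights these estimates equally, and larger exponents weight them less evenly.
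\end{takeaway}

\section{Conclusion}

With one factor fixed, Kronecker approximation under a trace-power divergence is an averaging problem.
This observation replaces three derivations of the factor equations by one and gives the exact cost of a suboptimal factor.
It also identifies the effective rank in the sampling error as the reciprocal squared norm of the averaging weights.

\appendix

\section{Related Work}

\paragraph{Divergences and Kronecker factors.}
The three propositions are due to \citet{liu2026how}, apart from the additions marked above.
Theirs is the only earlier proof for the whole family that we know.
\citet{lin2026} treat $q\in\{0,1,2\}$, and the equations for $q=0$ are the matrix-normal likelihood equations~\citep{dutilleul1999}.
\citet{liu2026rethinking} describe stationarity for a general generator as orthogonality of a Hessian-weighted residual to the Kronecker tangent space.
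The standard derivative formula \eqref{eq:derivative} appears in their argument.

\paragraph{Bregman centroids and $\beta$-divergences.}
That a weighted mean minimizes an average of Bregman divergences in the second argument is well known~\citep{banerjee2005}.
The last step of \eqref{eq:chain} is this principle, and we include its one-sentence justification.
The scalar divergences $d_q$ are the $\beta$-divergences~\citep{cichocki2010}, whose homogeneity is familiar in nonnegative matrix factorization.
The closest precedent we know for our reduction is in \citet{fevotte2011}.
At rank one, the usual multiplicative update studied there is the diagonal case of \eqref{eq:mean}, and their Lemma~1 collapses a sum of scalar surrogate losses to a single term.
Our contribution is to reach this setting from an arbitrary, noncommuting target $C$ by passing to its diagonal blocks.

\paragraph{Block averages in covariance estimation.}
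\citet{hoff2022} interpret the KL factors as weighted averages of row and column covariances.
\citet{mccormack2023} trace the inefficiency of the partial-trace (VN) estimator to the uneven scaling of the blocks it sums.
Our proof of Proposition~\ref{prop:sample} follows this viewpoint for general $q$.

\paragraph{Classical inequalities.}
The inequality $\Delta_f\ge0$ is the symmetric form of von Neumann's trace inequality.
We prove it by the classical summation by parts, as in \citet{mirsky1975}, and claim no novelty for that step.
The symmetrization in \eqref{eq:cheb} is the usual proof of Chebyshev's sum inequality~\citep{hardy1952}.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\paragraph{The family.}
For every $q$ we have $f_q''(x)=x^{q-2}$ and $f_q(1)=f_q'(1)=0$.
Integrating from $1$ shows that $f_q'(x)$ and $f_q(x)$, and hence $\B_q(X,Y)$, are continuous in $q$.
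The functions $x^2/2$, $x\log x-x$, $-\log x$, and $-4\sqrt x$ have second derivative $x^{q-2}$ for $q=2,1,0,\frac12$, respectively, so they generate these four members.
Putting $-4\sqrt x$ into \eqref{eq:def} gives \eqref{eq:psgd}, and $P=S^{-1/2}$ is a Kronecker product exactly when $S$ is.
This proves (a).
Likewise, $f_q(rx)$ and $r^qf_q(x)$ have the same second derivative.
They generate the two sides of \eqref{eq:hom}, which proves homogeneity.

\paragraph{Reduction to a mean.}
Fix $R$ and let $M=L_q(R)=\sum_jw_jC_j$, as in \eqref{eq:mean}.
Use the orthonormal basis $e_i\otimes v_j$, grouped by $j$.
In this basis $L\otimes R$ is block diagonal with blocks $\rho_jL$.
The vector $g$ has blocks $Gv_j$, so $C$ has diagonal blocks $\rho_jC_j$.
In particular, the $C_j$ and $M$ are positive definite.
Writing $\doteq$ for equality up to a term independent of $L$,
\begin{equation}
\boxed{\;
\B_q(C,L\otimes R)\;\doteq\;\sum_j\B_q(\rho_jC_j,\rho_jL)
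\;=\;\Tr(R^q)\sum_jw_j\B_q(C_j,L)\;\doteq\;\Tr(R^q)\,\B_q(M,L).\;}
\label{eq:chain}
\end{equation}
The first step holds because $f_q'(L\otimes R)$ is block diagonal, so the off-diagonal blocks of $C$ enter \eqref{eq:def} only through the constant $\Tr f_q(C)$.
The second step is \eqref{eq:hom}.
The third holds because $\B_q(X,L)-\Tr f_q(X)$ is affine in $X$ and $\sum_jw_j=1$.
Setting $L=M$ identifies the constant and gives \eqref{eq:gap}.
Thus $M$ is the unique minimizer.

\paragraph{No other stationary point.}
By \eqref{eq:def} and the product rule, the derivative of $\B_q(M,\cdot)$ at $L$ in a symmetric direction $H$ is
\begin{equation}
\bigl\langle Df_q'(L)[H],\,L-M\bigr\rangle .
\label{eq:derivative}
\end{equation}
Up to a nonzero factor and a shift, the matrix map $f_q'$ is a nonzero power or the logarithm, so it has a smooth inverse.
Hence $Df_q'(L)[H]$ ranges over all symmetric matrices, and \eqref{eq:derivative} vanishes for every $H$ exactly when $L=M$.
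By \eqref{eq:chain}, stationarity in $L$ is therefore equivalent to $L=L_q(R)$.
Replacing $G$ by $G^\top$ exchanges the two factors and completes (b). \qed

\subsection{Proof of Proposition~\ref{prop:spectral}}
\label{app:spectral}

\paragraph{Decomposition and scaling.}
In \eqref{eq:def}, the only term of $\B_f(A,B)$ that depends on eigenvectors is $-\langle f'(B),A\rangle=-\sum_{i,j}\lambda_if'(\omega_j)P_{ij}$.
Therefore
\[
\Delta_f(\Lambda,\Omega;P)=\B_f(A,B)-\B_f(\Lambda,\Omega).
\]
This is the decomposition, since $\B_f(\Lambda,\Omega)=\sum_id_f(\lambda_i,\omega_i)$.
Both scaling laws now follow from \eqref{eq:hom}.

\paragraph{Nonnegativity.}
Adding a linear function to $f$ changes neither divergence, so we may assume $f'(\omega_d)\ge0$.
The sequences $\lambda_i$ and $f'(\omega_j)$ are then nonnegative and nonincreasing.
Write $\lambda_i=\sum_{k\ge i}a_k$ and $f'(\omega_j)=\sum_{l\ge j}b_l$ with $a_k,b_l\ge0$. Then
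\[
\Delta_f(\Lambda,\Omega;P)=\sum_{k,l=1}^d a_kb_l\Bigl(\min(k,l)-\sum_{i\le k,\;j\le l}P_{ij}\Bigr)\ge0,
\]
because $P$ has nonnegative entries and each of its rows and columns sums to one. \qed

\subsection{Proof of Proposition~\ref{prop:sample}}
\label{app:sample}

\paragraph{Error formula.}
By symmetry it suffices to treat the left factor.
Take $v_j$ and $w_j$ from \eqref{eq:mean} with $R=R_\star$.
Since the $v_j$ are orthonormal, the vectors $z_{bj}=Z_bv_j$ are independent $\mathcal N(0,I_m)$, and
\[
L_\star^{-1/2}\widehat L_qL_\star^{-1/2}-I=\frac1N\sum_{b,j}w_j\,(z_{bj}z_{bj}^\top-I).
\]
The matrices $z_{bj}z_{bj}^\top-I$ are independent and centered.
Each has $m$ entries of variance $2$ and $m(m-1)$ of variance $1$, so its expected squared norm is $m(m+1)$.
Adding variances gives $\Err_q^L=(m+1)\|w\|^2/N$, and $\|w\|^2=1/\reff(R_\star^q)$ by definition.

\paragraph{Ordering.}
Let $0\le p<q$, and let $A$ have eigenvalues $\rho_j>0$.
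Let $u_j\propto\rho_j^p$ and $w_j\propto\rho_j^q$ each sum to one.
Expanding the right side verifies that
\begin{equation}
\|w\|^2-\|u\|^2=\|w-u\|^2+\sum_{i,j}(u_i-u_j)(w_iu_j-w_ju_i).
\label{eq:cheb}
\end{equation}
Each summand is symmetric in $i$ and $j$, and it is nonnegative because $\rho_i\ge\rho_j$ implies $w_i/w_j\ge u_i/u_j\ge1$.
Hence $\|w\|^2\ge\|u\|^2$, that is, $\reff(A^q)\le\reff(A^p)$.
Equality holds exactly when $w=u$, which means that all $\rho_j$ coincide. \qed

\end{document}
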